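# Precision of convex envelopes for edge-concave functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The facets of the convex envelope of a generic edge-concave function over a box correspond to the cells of a triangulation, which is selected by the function values at the vertices. We ask how large integer vertex values must be before every possible triangulation can occur. For the $n$-cube we prove that the worst case requires values of size $W$ with $\log W=(\tfrac12+o(1))\,2^n n\log n$. For multilinear polynomials of fixed degree $d\ge2$ the answer is $\log W=(\tfrac12+o(1))\binom nd n\log n$. In both cases the bound given by Cramer's rule is asymptotically sharp in the exponent. The same estimates hold for the functions in these classes whose envelopes have no nontrivial decomposition as a sum of envelopes.

## 1. Introduction

Branch and bound methods for nonconvex programs replace each nonconvex function by a convex underestimator on a box, and the best such underestimator is the convex envelope. Following Meyer and Floudas (2005), we call a function *edge-concave* if its convex envelope is vertex polyhedral. Concave functions and multilinear polynomials are examples (Rikun, 1997; Tardella, 2003). After rescaling, the box is $[0,1]^n$ with vertex set $V=\{0,1\}^n$, and

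$$\operatorname{convenv}(f)(x)=\min\Big\{\sum_{v\in V}t_vf(v):\ t\ge0,\ \sum_v t_v=1,\ \sum_v t_vv=x\Big\}.$$

Only the vertex values matter, and every choice of vertex values belongs to exactly one multilinear polynomial. We therefore identify functions that agree on $V$.

Let $T$ be a triangulation of the cube with vertices in $V$. We say that $f$ *induces* $T$ if, for each cell of $T$, the affine function that interpolates $f$ on the cell is strictly below $f$ at all other vertices. These affine functions are then the facets of the envelope. The triangulations obtained in this way are the *regular* triangulations (Gelfand et al., 1994; De Loera et al., 2010).

Meyer and Floudas (2005) find $T$ from *dominance relations*, which compare the two sides of a minimal affine dependency. They resolve ties by adding small perturbations to the vertex values. In $\mathbb R^3$ the outcome is one of six types, up to symmetry. Their procedure suggests a question in general dimension: **how many digits must the values, or the perturbations, carry if every outcome is to be possible?**

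For $2\le d\le n$, let $\mathcal M_d$ be the space of multilinear polynomials of degree at most $d$. Its members have $D=\sum_{j=2}^d\binom nj$ nonlinear coefficients, and $\mathcal M_n$ represents all edge-concave functions. Let $W(n,d)$ be the least integer $W$ such that every triangulation induced by a member of $\mathcal M_d$ is induced by a member with integer vertex values in $[-W,W]$. Logarithms are natural unless a base is shown.

**Theorem 1.** *As $n\to\infty$,*

$$\log W(n,n)=2^{n-1}n\big(\log n+O(\sqrt{\log n})\big),\tag{1}$$

*and, for each fixed $d\ge2$,*

$$\log W(n,d)=\tfrac12\tbinom nd\,n\big(\log n+O(\log\log n)\big).\tag{2}$$

Thus some triangulations cannot be induced by integer values unless a single value has about $2^{n-1}n\log_2n$ bits. Even for bilinear functions, about $\frac14n^3\log_2n$ bits can be necessary.

The closest earlier results come from threshold logic. Cramer's rule shows that every threshold function on $V$ has integer weights of size at most $n^{(1/2+o(1))n}$ (Muroga et al., 1961), and Håstad (1994) showed that weights of this size can be needed. Alon and Vu (1997) developed his construction into 0/1 matrices with very large inverse entries. These also give 0/1 polytopes with large facet coefficients (Ziegler, 2000). Such results concern one hyperplane and supply one factor of about $n^{n/2}$. Theorem 1 says that a convex envelope can incur this factor once for nearly every coefficient of the function.

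Subdivisions have been used to derive explicit envelopes (Tawarmalani et al., 2013), and the regular triangulations and coarsest regular subdivisions of the 4-cube have been enumerated (Huggins et al., 2008). We know of no earlier doubly exponential lower bound for $W(n,n)$. The difficulty is that a triangulation records only the dominance relations that are visible on the envelope. Nearly $D$ ill-conditioned relations, each using almost all the coordinates, must therefore be made visible at the same time.

Section 2 proves the upper bounds and shows how a triangulation can enforce prescribed dominance relations. Sections 3 and 4 prove the lower bounds in (1) and (2). Section 5 treats sums of envelopes, and Section 6 concludes.

## 2. Geometry of dominance relations

An *affine dependency* is a vector $\lambda\in\mathbb R^V$ with $\sum\lambda_v=0$ and $\sum\lambda_vv=0$. We identify it with the functional $\lambda(f)=\sum\lambda_vf(v)$, and write $P(\lambda)$ and $N(\lambda)$ for the vertices with positive and negative coefficients. A nonzero dependency is *minimal* if its support is inclusion-minimal.

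We use two standard facts (De Loera et al., 2010). A function on $F\subseteq V$ extends to an affine function exactly when all dependencies supported on $F$ annihilate it. A function that is annihilated by no minimal dependency induces a triangulation. Cells are identified with their vertex sets.

**Proposition 1.** *For $2\le d\le n$, we have $\log W(n,d)\le D\big(\tfrac12n\log n+O(n)\big)$.*

*Proof.* Let $T$ be induced by a member of $\mathcal M_d$. For each cell $\Delta$ and vertex $v\notin\Delta$, Cramer's rule gives an integer dependency on $\Delta\cup\{v\}$ that is positive at $v$. Its entries are determinants of $n\times n$ matrices with entries $0,\pm1$, so they are at most $n^{n/2}$ in absolute value. A function induces $T$ exactly when all these dependencies are positive on it.

Represent $f\in\mathcal M_d$ by its $D$ nonlinear coefficients. The conditions become

$$B_Tf>0,\tag{3}$$

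where $B_T$ is an integer matrix with entries bounded by $b_n=(n+2)n^{n/2}$. Its kernel is trivial, so the nonempty polyhedron $B_Tf\ge\mathbf1$ has a vertex. Clearing the denominator in Cramer's rule gives an integer solution of (3). By Hadamard's inequality its coefficients are at most $(\sqrt D\,b_n)^D$ in absolute value. With affine part zero, its vertex values are at most $D$ times this bound. The claim follows since $D\le2^n$. ∎

For the lower bounds, call $T$ *$\kappa$-thin* if there are dependencies $\lambda',\lambda''$, each with at most eight nonzero entries, all equal to $\pm1$, such that

$$\lambda''(f)\ge\kappa\,\lambda'(f)>0\quad\text{for every $f$ that induces }T.\tag{4}$$

If such an $f$ is integer valued, then $\lambda'(f)\ge1$, and so $\max_V|f|\ge\kappa/8$. For real-valued $f$, changing one vertex value by at most $8\max_V|f|/\kappa$ makes $\lambda'(f)$ vanish, and the new function does not induce $T$. It suffices, therefore, to construct thin triangulations.

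**Lemma 1.** *For $d\ge2$, the functions that induce a triangulation are dense in $\mathcal M_d$.*

*Proof.* It is enough to show that no minimal dependency $\lambda$ annihilates $\mathcal M_2$. The support of $\lambda$ has at least three points, so two nonzero entries $\lambda_u,\lambda_v$ have the same sign. Consider the function on the support that equals $\lambda_v$ at $u$, equals $-\lambda_u$ at $v$, and is zero elsewhere. It is annihilated by $\lambda$, so it extends to an affine function $\ell$. Then $\ell^2\in\mathcal M_2$ and $\lambda(\ell^2)=\lambda_u\lambda_v(\lambda_u+\lambda_v)\ne0$. ∎

Let $h$ be a function on a finite point set $Z$. An *$h$-face* of $Z$ is the zero set in $Z$ of a function $h-\ell$ that is nonnegative on $Z$, where $\ell$ is affine. The next lemma is the usual refinement principle for regular subdivisions.

**Lemma 2.** *If $F$ is an $h$-face of $Z$ and $F'$ is a $g$-face of $F$, then $F'$ is an $(h+\varepsilon g)$-face of $Z$ for all small $\varepsilon>0$. In particular, the zero set in $F$ of an affine function that is nonnegative on $F$ is an $h$-face of $Z$.*

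*Proof.* If $h-\ell$ and $g-\ell'$ define the two faces, use $(h-\ell)+\varepsilon(g-\ell')$. For the last statement take $g=0$. ∎

A nonzero dependency $\lambda$ is *exposed* by $h$ if there is an $h$-face of $V$ whose dependencies are exactly the multiples of $\lambda$.

*Example 1.* In $\mathbb R^3$, the function $(x_1-x_2)^2$ has the face $\{000,110,001,111\}$. It exposes the dependency that compares the long diagonals $\{000,111\}$ and $\{110,001\}$.

**Proposition 2.** *Let $d\ge2$, and let $\Lambda$ be a finite set of dependencies exposed by one function $h\in\mathcal M_d$. Suppose that some $g\in\mathcal M_d$ has $\lambda(g)>0$ for all $\lambda\in\Lambda$. Then a member of $\mathcal M_d$ induces a triangulation $T$ such that every $f$ inducing $T$ has $\lambda(f)>0$ for all $\lambda\in\Lambda$.*

*Proof.* Let $F$ be a face that exposes $\lambda$. Define $\varphi$ on $F$ to be zero on $N(\lambda)$ and a positive constant elsewhere, chosen so that $\lambda(\varphi)=\lambda(g)$. Then $g-\varphi$ is affine on $F$, so $N(\lambda)$ is a $g$-face of $F$. By Lemma 2, for a small $\varepsilon>0$ all the sets $N(\lambda)$ are $(h+\varepsilon g)$-faces of $V$.

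Each $N(\lambda)$ is affinely independent, so it remains a face under small changes of the function. By Lemma 1 we may choose such a change, within $\mathcal M_d$, that induces a triangulation $T$. Every face of the envelope lies in a facet, so each $N(\lambda)$ lies in a cell $\Delta$ of $T$.

Now let $f$ induce $T$, and let $\ell$ interpolate $f$ on $\Delta$. Since $\Delta$ is affinely independent, it does not also contain $P(\lambda)$. Hence

$$\lambda(f)=\sum_{v\in P(\lambda)}\lambda_v\,(f-\ell)(v)>0.\qquad∎$$

Our large coefficients come from the following result of Alon and Vu (1997); see also Ziegler (2000).

> There is a constant $C$ such that, for every $k$, some invertible $k\times k$ matrix $A$ with entries in $\{0,1\}$ has an inverse entry of absolute value $\chi$, where $\log\chi\ge\frac12k\log k-Ck$.

After permuting rows and columns, $|(A^{-1})_{11}|=\chi$. We take $k$ large enough that $k\ge3$ and $\chi\ge1$. We need a sparse version of this matrix, which we obtain by joining copies in series, much as Alon and Vu do to prove supermultiplicativity.

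Let $L$ be even. Consider arrays with rows $1,\dots,L+1$ and columns $1,\dots,k$, with unit vectors $e_{b,i}$. Define the 0/1 arrays

$$p=e_{L+1,1},\qquad q=e_{1,1},\qquad a_{b,j}=\sum_{i=1}^kA_{ij}e_{b,i}+\begin{cases}e_{b+1,1}&j=1,\\0&j>1,\end{cases}$$

for $1\le b\le L$ and $1\le j\le k$. Each is supported on at most two consecutive rows.

**Lemma 3.** *Up to scale, these arrays satisfy exactly one linear relation. It has the form*

$$\Gamma p-q+\sum_{b,j}\mu_{b,j}a_{b,j}=0,\qquad\Gamma=\chi^L.\tag{5}$$

*Proof.* The arrays $a_{b,j}$ and $p$ are linearly independent. Indeed, in a vanishing combination, rows $1,\dots,L$ show in turn that the coefficients of $a_{1,j},\dots,a_{L,j}$ are zero, and then so is that of $p$.

Let $\nu$ be the first column of $A^{-1}$. Then $\sum_j\nu_ja_{b,j}=e_{b,1}+\nu_1e_{b+1,1}$. Modulo the span of the $a_{b,j}$, it follows that $q\equiv(-\nu_1)^Lp=\Gamma p$. ∎

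*Example 2.* The same construction applies to the matrix with rows $(0,1,0,0)$, $(0,1,1,0)$, $(0,1,0,1)$ and $(1,0,1,1)$. Here $\nu=(2,1,-1,-1)$ and $\Gamma=2^L$.

For the matrices of Alon and Vu,

$$\log\Gamma\ge\tfrac12kL(\log k-2C).\tag{6}$$

## 3. Construction for general edge-concave functions

This section proves the lower bound in (1).

**Proposition 3.** *For large $n$, the $n$-cube has a $\kappa$-thin regular triangulation with $\log\kappa\ge2^{n-1}n\big(\log n-O(\sqrt{\log n})\big)$.*

The idea is to use relation (5) repeatedly, in combination with almost every vertex of the cube. There are four steps.

Step 1: Find a linear map with few outputs that distinguishes almost all vertices.

Step 2: Place the points of (5) in its kernel, and use the map to order the other vertices.

Step 3: Expose dependencies between neighbours in that order.

Step 4: Multiply the resulting inequalities.

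### 3.1. Step 1: separation

The following is a variant of the coin-weighing argument of Erdős and Rényi (1963).

**Lemma 4.** *Let $w$ be large and $c=\lceil8w/\log w\rceil$. There is a $c\times w$ matrix $M$ with entries in $\{0,1\}$ such that $(\xi,\zeta)\mapsto\zeta-M\xi$ is injective on a set $U\subseteq\{0,1\}^w\times\{0,1\}^c$ of density at least $1-e^{-\sqrt w}$.*

*Proof.* Choose $M$ and $(\xi,\zeta)$ uniformly and independently. If another vertex has the same image, then $\zeta+Mu\in\{0,1\}^c$ for some nonzero $u\in\{0,\pm1\}^w$.

Fix $u$, with $t$ nonzero entries. The $c$ events $\zeta_i+(Mu)_i\in\{0,1\}$ are independent. Each has probability at most $3/4$, as is seen by conditioning on everything except $\zeta_i$ and one entry $M_{ij}$ with $u_j\ne0$. Each also has probability at most $2/\sqrt t$, because $(Mu)_i$ is a shifted binomial variable with $t$ trials.

Use the first bound for $t\le\sqrt w$ and the second for larger $t$. The probability of a shared image is at most

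$$(2w+1)^{\sqrt w}(3/4)^c+3^w(2w^{-1/4})^c,$$

which is less than $e^{-\sqrt w}$ for large $w$. Fix a matrix $M$ that does at least as well as the average, and let $U$ consist of the vertices whose image is not shared. ∎

### 3.2. Step 2: ordering

Put

$$w=\lceil e^{\sqrt{\log n}}\rceil,\qquad L=2w-2,\qquad r=\lceil\log_2n\rceil,$$

and let $k$ be the largest integer with $(2k+1)(w+c)\le n-2r$. Then $kL=n\big(1-O(1/\sqrt{\log n})\big)$ and $\log k=\log n-O(\sqrt{\log n})$. By (6),

$$\log\Gamma\ge\tfrac12n\big(\log n-O(\sqrt{\log n})\big).\tag{7}$$

Let $K$ consist of $0$, $p$, $q$ and all the $a_{b,j}$. By Lemma 3 it has one affine dependency up to scale, with coefficient $\Gamma$ at $p$ and $-1$ at $q$. We embed two copies $K^0,K^1$ of $K$ affinely in $\{0,1\}^{n-r}$ as follows.

1. Split each array column into two *strips*, according to the parity of the row.
2. Add a strip consisting of one coordinate $\tau$, which equals $\sigma$ on $K^\sigma$. Pad all $2k+1$ strips with zeros to length $w$.
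3. Append to each strip $\xi$ a further $c$ coordinates $\zeta$, which equal $M\xi$ on the two copies. These values are binary, since each point has at most one 1 in each strip.
4. Set the remaining coordinates, called *markers*, to zero. There are at least $r$ of them.

Write $p^\sigma,q^\sigma$ for the copies of $p,q$ in $K^\sigma$.

Let $\pi$ be the linear map on $\mathbb R^{n-r}$ that records the markers and the value of $\zeta-M\xi$ for every strip. It vanishes on $K^0\cup K^1$. Let $X\subseteq\{0,1\}^{n-r}$ consist of the vertices that have a nonzero marker and have $(\xi,\zeta)\in U$ in every strip. Then $\pi$ is injective on $X$. For large $n$, the density of $X$ is at least

$$1-(2k+1)e^{-\sqrt w}-2^{-r}\ge1-2/n.$$

Let $\ell_0$ be the sum of the markers. The map $\pi/\ell_0$ is also injective on $X$, because its value reveals which markers are nonzero and hence determines $\ell_0$. We can therefore choose a linear function $\ell_1$ of $\pi$ such that $\rho=\ell_1/\ell_0$ is injective on $X$. List $X$ as $x^0,\dots,x^J$ in increasing order of $\rho_i=\rho(x^i)$.

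Define $H=\ell_1^2/\ell_0$ on $X$ and $H=0$ on $K^0\cup K^1$.

**Lemma 5.** *The sets $K^\sigma\cup\{x^i\}$ and $\{x^{i-1},x^i\}$ are $H$-faces of $X\cup K^0\cup K^1$.*

*Proof.* Let $j\in\{i-1,i\}$. The function $H-(\rho_i+\rho_j)\ell_1+\rho_i\rho_j\ell_0$ vanishes on $K^0\cup K^1$. On $X$ it equals $\ell_0(\rho-\rho_i)(\rho-\rho_j)\ge0$. Hence $K^0\cup K^1\cup\{x^j,x^i\}$ is an $H$-face.

Now apply the last statement of Lemma 2. If $j=i$, use $\tau-t\ell_0$ or $1-\tau-t\ell_0$, with $t$ chosen so that the function vanishes at $x^i$. If $j=i-1$, use $1-t\ell_0-t'\ell_1$, chosen to vanish at $x^{i-1}$ and $x^i$. This is possible because $\rho_{i-1}\ne\rho_i$. ∎

### 3.3. Step 3: exposed dependencies

Write the vertices of the $n$-cube as $(x,y)$ with $y\in\{0,1\}^r$. The *parity* of $y$ is that of its coordinate sum. Let $Z\subseteq V$ consist of $X\times\{0,1\}^r$ together with the following points, for $\sigma=0,1$:

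- $(x,0)$ for $x\in K^\sigma\setminus\{p^\sigma,q^\sigma\}$;
- $(p^\sigma,y)$ for nonzero $y$ of parity $\sigma$;
- $(q^\sigma,y)$ for nonzero $y$ of parity $1-\sigma$.

Every chain in $\{0,1\}^r$ is a face for $Q(y)=-\sum_{a<b}y_ay_b$. For the maximal chain $y_1\ge\dots\ge y_r$, this is shown by the function $\sum_{a<b}y_b(1-y_a)$. Other maximal chains follow by symmetry. Their subsets follow from Lemma 2, since a chain is affinely independent.

If $F_1$ is an $H$-face and $F_2$ is a chain, adding the two defining functions shows that $(F_1\times F_2)\cap Z$ is an $(H+Q)$-face of $Z$. Moreover, $Z$ is a face of $V$ for the indicator function of $V\setminus Z$. By Lemma 2, all these sets are faces of $V$ for a single function $h$.

Put $E_{i,y}(f)=f(x^i,y)-f(x^i,0)$. For $y\ne0$, the face $\{x^{i-1},x^i\}\times\{0,y\}$ is a parallelogram. It exposes

$$E_{i,y}-E_{i-1,y}.\tag{8}$$

Next let $y,y'$ be nonzero vectors that differ in one coordinate, and let $\sigma$ be the parity of $y$. Take $F_1=K^\sigma\cup\{x^i\}$ and $F_2=\{0,y,y'\}$. The resulting face has three points above $x^i$ and one point above each member of $K^\sigma$. The latter have second component $y$ at $p^\sigma$, $y'$ at $q^\sigma$, and zero elsewhere.

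Consider a dependency on this face. Applying $\ell_0$ shows that the three coefficients above $x^i$ sum to zero. The other coefficients therefore form a multiple of the dependency of $K^\sigma$. They determine the first three, because $y$ and $y'$ are linearly independent. Thus the face exposes

$$E_{i,y'}-\Gamma E_{i,y}+G_{y,y'},\tag{9}$$

where $G_{y,y'}$ places the coefficients of the dependency of $K^\sigma$ on the points above $K^\sigma$. The essential property is that $G_{y,y'}$ does not depend on $i$.

### 3.4. Step 4: amplification

Let $0=y^0,y^1,\dots,y^R$ be a Gray code, where $R=2^r-1$. That is, the list contains every vector in $\{0,1\}^r$, and consecutive vectors differ in one coordinate. List the pairs $(i,y)$ with $1\le i\le J$ and $y\ne0$ in order of increasing $i$. Run through $y^1,\dots,y^R$ when $i$ is odd, and in reverse when $i$ is even.

For consecutive pairs $(i,y),(i,y')$ with the same $i$, require

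$$E_{i,y'}-\Gamma E_{i,y}+G_{y,y'}>0>E_{0,y'}-\Gamma E_{0,y}+G_{y,y'}.\tag{10}$$

For the first pair $(i,y)$ with each value of $i$, require

$$E_{i,y}-E_{i-1,y}>0.\tag{11}$$

These are sign conditions on the exposed dependencies (8) and (9). To see that they are consistent, let $g$ equal $(2\Gamma)^t$ at the vertex $(x^i,y)$ of the $t$-th listed pair. Let it equal 1 at all points $(q^\sigma,y)$, and zero elsewhere. Then $G_{y,y'}(g)=-1$ and $E_{0,y}(g)=0$, so $g$ satisfies (10) and (11). Proposition 2 gives a regular triangulation $T$ that enforces them.

Let $f$ induce $T$, and put $\Theta_{i,y}=E_{i,y}-E_{0,y}$. For $i\ge1$ this is a dependency with four entries $\pm1$. Subtracting the two sides of (10) gives

$$\Theta_{i,y'}(f)>\Gamma\,\Theta_{i,y}(f).$$

By (11), the first $\Theta$ in the list is positive, and $\Theta$ increases whenever $i$ changes. Hence (4) holds for the first and last $\Theta$, with $\kappa=\Gamma^{J(R-1)}$. Finally, $J(R-1)=2^n(1-O(1/n))$. Together with (7), this proves Proposition 3. ∎

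## 4. Multilinear functions of fixed degree

The function $h$ in Section 3 may have high degree. We now expose a similar family of dependencies with a quadratic function, and gain the factor $\Gamma$ once for almost every monomial of degree $d$.

**Proposition 4.** *Fix $d\ge2$. For large $n$, a member of $\mathcal M_d$ induces a $\kappa$-thin triangulation with $\log\kappa\ge\frac12\binom nd n\big(\log n-O(\log\log n)\big)$.*

### 4.1. Step 1: selectors

Let $m=2\lceil\log n\rceil$ and $L=m^2$. The *main variables* $x_{b,i}$ form an $(L+1)\times k$ array. Partition its rows into *groups*: the singleton $\{1\}$, the singleton $\{L+1\}$, and the residue classes modulo $m$ within $\{2,\dots,L\}$. Write $\gamma(b)$ for the group of row $b$. Consecutive rows lie in different groups.

For a vector $\beta$ indexed by rows and an array $\alpha$ indexed by groups and columns, define

$$(\beta\circ\alpha)_{b,i}=\beta_b\,\alpha_{\gamma(b),i}.$$

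Suppose that the nonzero rows of a 0/1 array lie in distinct groups. Then the array equals $\beta\circ\alpha$, where the *row factor* $\beta$ indicates its nonzero rows. The *column factor* $\alpha$ holds each nonzero row at the index of its group, and is zero elsewhere.

Call a position $u=(b,i)$ *ordinary* if $2\le b\le L$ and $i\ge2$. For ordinary $u$ and $\sigma\in\{0,1\}$, put

$$\eta_u^\sigma=e_u+e_{L+1,2+\sigma}.$$

We use seven families of arrays, arranged in three classes. Every array listed has factors as above.

| Class | Families |
|---|---|
| $*$ | $\{a_{b,j}\}_{b,j}$, $\ \{p+\eta_u^\sigma\}_{u,\sigma}$, $\ \{q+\eta_u^\sigma\}_{u,\sigma}$ |
| $0$ | $\{e_u\}_u$, $\ \{\eta_u^0\}_u$ |
| $1$ | $\{e_u\}_u$, $\ \{\eta_u^1\}_u$ |

For each family separately, introduce one binary variable, called a *selector*, for each distinct row factor and each distinct column factor. Thus every array in a family has two selectors. Add one further selector $z_\sigma$, with zero factor, to each class $\sigma\in\{0,1\}$.

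Each family has $O(L)$ row factors and $O(mk)$ column factors. Choose $k$ as large as possible so that the main variables and selectors fit into $n$ coordinates. Then $kL=n(1-O(1/\log n))$ and $\log k=\log n-O(\log\log n)$. By (6),

$$\log\Gamma\ge\tfrac12n\big(\log n-O(\log\log n)\big).\tag{12}$$

### 4.2. Step 2: a quadratic face

Declare two distinct selectors *incompatible* in any of the following cases:

- they belong to different classes;
- they belong to class $*$ and are not the two selectors of one array;
- they represent two row factors, or two column factors, with overlapping supports.

Require that incompatible selectors are not both 1, and that every selector $s$ of class $\sigma\in\{0,1\}$ satisfies $s\le z_\sigma$. Require also that unused coordinates are zero. These conditions describe the zero set of a nonnegative quadratic, namely a sum of terms $ss'$, terms $s(1-z_\sigma)$, and the unused variables.

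Let $\beta$ and $\alpha$ be the sums of the row and column factors whose selectors equal 1. Their entries are linear forms in the selectors, and they are binary on this zero set. We now use the penalty of Rosenberg (1975),

$$\sum_{b,i}\big(3x_{b,i}+\beta_b\alpha_{\gamma(b),i}-2x_{b,i}\beta_b-2x_{b,i}\alpha_{\gamma(b),i}\big).$$

For binary arguments it is nonnegative, and it vanishes exactly when $x=\beta\circ\alpha$. By Lemma 2, the set $Z$ of vertices that satisfy all our conditions, including $x=\beta\circ\alpha$, is an $h$-face of $V$ for some $h\in\mathcal M_2$. A point of $Z$ is determined by its selectors.

### 4.3. Step 3: exposed dependencies

Let $S$ be a set of ordinary positions whose rows lie in distinct groups, and let $u\in S$. Define a set $F^\sigma(S,u)$ of four points of $Z$ as follows. Within class $\sigma$, switch on $z_\sigma$ and the selectors of $e_v$ for all $v\in S\setminus\{u\}$. Then switch on neither, one, or both of the selectors of $\eta_u^\sigma$.

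The main part of each point is $\sum_{v\in S\setminus\{u\}}e_v$, with $\eta_u^\sigma$ added when both selectors are on. Give the cases "neither" and "both" the sign $+$, and the other two the sign $-$. The signed sum of the four points is $\eta_u^\sigma$ in the main coordinates and zero elsewhere. Let $E^\sigma(S,u)$ be the corresponding signed sum of function values.

**Lemma 6.** *For any two such pairs $(S,u)$ and $(S',u')$, and for $\sigma\in\{0,1\}$, the function $h$ exposes a dependency*

$$E^{1-\sigma}(S',u')-\Gamma E^\sigma(S,u)+G^\sigma_{u,u'}.\tag{13}$$

*Here $G^\sigma_{u,u'}$ does not depend on $S$ or $S'$. It has coefficient $-1$ at a point with main part $q+\eta_{u'}^{1-\sigma}$. Its other points have main part $0$, $a_{b,j}$ or $p+\eta_u^\sigma$.*

*Proof.* Write $\eta=\eta_u^\sigma$ and $\eta'=\eta_{u'}^{1-\sigma}$. Retain the selectors of all the $a_{b,j}$, those of $p+\eta$ and $q+\eta'$, and those used in $F^\sigma(S,u)$ and $F^{1-\sigma}(S',u')$. Set all other selectors to zero. Require each retained selector from a family $\{e_v\}$ to equal the selector $z_0$ or $z_1$ of its class.

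Each condition sets to zero an affine function that is nonnegative on $Z$, so the result is an $h$-face. It consists of:

- the two sets of four points;
- the origin and the unit vectors of the retained selectors of class $*$;
- one point for each of the arrays $a_{b,j}$, $p+\eta$ and $q+\eta'$.

Consider a dependency on this face. The coordinate $z_\sigma$ and the two selectors of $\eta$ force the coefficients on $F^\sigma(S,u)$ to be a multiple of the chosen signs. The same holds for $F^{1-\sigma}(S',u')$. The coefficients of the unit vectors and the origin are uniquely determined by the others, and these points have main part zero.

The dependencies of the face therefore correspond bijectively to the linear relations among the arrays $a_{b,j}$, $p+\eta$, $q+\eta'$, $\eta$ and $\eta'$. In such a relation, positions $(L+1,2)$ and $(L+1,3)$ force opposite coefficients on $\eta$ and $p+\eta$, and on $\eta'$ and $q+\eta'$. What remains is a multiple of (5), which gives (13). ∎

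### 4.4. Step 4: amplification

List as $S_1,\dots,S_J$ all sets of $d$ ordinary positions whose rows lie in distinct groups. There are $n(1-O(1/\log n))$ ordinary positions, and each group contains $O(n/\log n)$ of them. Hence

$$J=\tbinom nd\big(1-O(1/\log n)\big).$$

Choose $u_t\in S_t$ arbitrarily, and let $S_0=\{u_0\}$ for any ordinary position $u_0$. With $\sigma=t\bmod2$, write

$$E_t=E^\sigma(S_t,u_t),\qquad E_t^0=E^\sigma(\{u_t\},u_t),\qquad G_t=G^\sigma_{u_t,u_{t+1}}.$$

For $0\le t<J$, require

$$E_{t+1}-\Gamma E_t+G_t>0>E^0_{t+1}-\Gamma E^0_t+G_t.\tag{14}$$

Both dependencies are exposed by $h$, by Lemma 6. To check consistency, take

$$g=x_{1,1}(x_{L+1,2}+x_{L+1,3})+\sum_{t=1}^J(2\Gamma)^t\prod_{v\in S_t}x_v\ \in\mathcal M_d.$$

At each point of $G_t$, the nonzero ordinary entries lie in at most one row, so all the products over the sets $S_1,\dots,S_J$ vanish. The first term of $g$ equals 1 at the point singled out in Lemma 6, and it vanishes at all other points of (13). It follows that $G_t(g)=-1$ and $E_t^0(g)=E_0(g)=0$, while $E_t(g)=(2\Gamma)^t$ for $t\ge1$. Thus $g$ satisfies (14).

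By Proposition 2, a member of $\mathcal M_d$ induces a triangulation $T$ that enforces (14). Put $\Theta_t=E_t-E_t^0$. Then $\Theta_0=0$, and for $t\ge1$ the dependency $\Theta_t$ has eight entries $\pm1$. For every $f$ inducing $T$, (14) gives $\Theta_{t+1}(f)>\Gamma\Theta_t(f)$. Hence

$$\Theta_J(f)\ge\Gamma^{J-1}\Theta_1(f)>0.$$

Together with (12), this proves Proposition 4. ∎

Propositions 1, 3 and 4 prove Theorem 1.

## 5. Decompositions of convex envelopes

Meyer and Floudas (2005) and Tardella (2008) give conditions under which the envelope of a sum is the sum of the envelopes. One might hope to use such sums to reduce every function to summands with small integer values. We show that the basic summands can already be as large as in Theorem 1.

Call a nonaffine $f\in\mathcal M_d$ *indecomposable in $\mathcal M_d$* if the conditions

$$f=g+h,\qquad g,h\in\mathcal M_d,\qquad\operatorname{convenv}(f)=\operatorname{convenv}(g)+\operatorname{convenv}(h)$$

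force $g$ to be a multiple of $f$ plus an affine function. The *height* of $f$ is the least value of $\max_V|tf+\ell|$, over $t>0$ and affine $\ell$ such that $tf+\ell$ is integer valued on $V$.

**Proposition 5.** *Every function that is indecomposable in $\mathcal M_d$ has finite height. The logarithm of the largest height satisfies estimate (1) when $d=n$, and estimate (2) when $d\ge2$ is fixed.*

*Proof.* Work modulo affine functions. For $T$ induced by a member of $\mathcal M_d$, let $C_T$ be the pointed cone $\{f:B_Tf\ge0\}$. It is the closure of the cone (3), and it consists of the functions whose envelope is affine on every cell of $T$. By Lemma 1, these finitely many cones cover $\mathcal M_d$.

Envelopes add within $C_T$. Conversely, suppose that two envelopes sum to the envelope of some $f\in C_T$. Both are convex and their sum is affine on each cell, so each is affine there. Both summands therefore lie in $C_T$. Hence the indecomposable members of $C_T$ are exactly the nonzero members of its extreme rays.

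An extreme ray lies in the kernel of $D-1$ independent rows of $B_T$, so it is spanned by a vector of their minors. This gives the upper bound, as in Proposition 1.

For the lower bound, take $T$ from Proposition 3 or 4. By (4), $\lambda''\ge\kappa\lambda'\ge0$ on $C_T$, and $\lambda'$ is positive on some extreme ray. Every integer-valued representative of that ray has $\lambda'\ge1$, so its height is at least $\kappa/8$. ∎

For $d=n$, the indecomposable functions define the coarsest nontrivial regular subdivisions of the cube. They are the facet normals of its secondary polytope (Gelfand et al., 1994). Proposition 5 thus determines, to leading order in the exponent, how large the integer coefficients of those facets can be.

## 6. Conclusions

We determined the worst-case number of digits needed to realize a triangulation of the cube by a convex envelope. To leading order it is $\frac12n\log_2n$ bits in a single vertex value for each nonlinear coefficient of the class. This holds for all edge-concave functions and for multilinear polynomials of any fixed degree $d\ge2$. The proofs also give triangulations that are destroyed by a correspondingly small relative change in one vertex value, whichever function induces them.

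These results concern the data needed to produce a prescribed triangulation. Once integer data are given, each dominance relation can be evaluated exactly with only $O(n\log n)$ additional bits. We have not treated intermediate degrees that grow with $n$, and we do not know the true size of the error terms in (1) and (2).
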